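\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\sigma_\Delta}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\mm}{\mu_1^{\otimes 2}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}
\title{On the Capacity of the Wiener Phase-Noise Channel:\\ A Four-Term High-SNR Expansion and the Gain of Dependent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the discrete-time additive white Gaussian noise (AWGN) channel with Wiener phase noise is studied under an average-power constraint, with one sample per symbol. For every fixed positive innovation variance and every $\delta>0$, upper and lower bounds are derived that differ by $O(\SNR^{-3/2+\delta})$ at high signal-to-noise ratio (SNR). They determine the terms of order $\SNR^{-1/2}$ and $\SNR^{-1}$ that follow the two known terms of the capacity. The new coefficients are given by a one-symbol and a two-symbol problem, neither of which involves the SNR. The best independent and identically distributed input is shown to fall short of the capacity by $(c+o(1))/\SNR$, with an identified constant $c>0$. The leading behavior of the $\SNR^{-1/2}$ coefficient for small innovation variance is found in closed form. The expansion also holds for the noncoherent channel.
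\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{hase} noise of free-running oscillators is commonly described by a Wiener process \cite{colavolpe}. Because it multiplies the signal, it cannot be overcome by raising the transmit power, and it becomes the dominant impairment of links that operate at high signal-to-noise ratio (SNR).

The resulting loss is measured by the Shannon capacity. For stationary ergodic phase noise with finite entropy rate $h_\Delta$, Lapidoth \cite{lapidoth} proved that
\begin{equation}\label{eq:lap}
C(\SNR)=\tfrac12\log(1+\SNR/2)+\log2\pi-h_\Delta+o(1).
\end{equation}
In \cite{katz}, Katz and Shamai bounded the capacity of the noncoherent channel and showed that its optimal input amplitude is discrete. Two-term expansions for block-memoryless and multi-antenna channels have been obtained in \cite{durisi,simo}, and information rates have been computed numerically in \cite{bms}. Receivers that take several samples per symbol lead to a different model, studied in \cite{ghozlan,over}.

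For the symbol-spaced Wiener channel, Khanzadi, Krishnan, S\"oder, and Eriksson \cite[Prop.~2]{kkse} derived a duality bound of the form $C\le C_{\tilde{\mathrm U}}+o(1)$. They also proposed inputs with dependent amplitudes, and found by simulation that these come close to the bound. In \cite{rini}, Barletta and Rini determined the capacity to within $6.65$ bits for all channel parameters. However, these results neither identify the vanishing term in \eqref{eq:lap} nor prove that dependent inputs are needed.

\subsection*{Contributions}
We prove that, for every fixed innovation variance $\sd^2>0$ and every $\delta>0$,
\begin{equation}\label{eq:main}
C(\SNR)=\frac12\log\frac{\SNR}{2}+\log2\pi-h_\Delta+\frac{\kappa}{\sqrt{\pi\SNR}}
+\Big(\frac38+\frac{J_\Delta}{2}+\frac{4B-3\kappa^2}{4\pi}\Big)\frac1{\SNR}+O\big(\SNR^{-3/2+\delta}\big).
\end{equation}
Here $h_\Delta$ and $J_\Delta$ are the entropy and the Fisher information of the phase increment modulo $2\pi$. The constants $\kappa$ and $B$ come from a one-symbol and a two-symbol problem with unique solutions. We also prove that the loss of the best independent and identically distributed (iid) input is of exact order $1/\SNR$. This confirms, at high SNR, the assertion of \cite{kkse} that the input should have memory. Finally, we show that $\kappa\sim-\sqrt2/\sd$ as $\sd\to0$, whereas the corresponding constant of $C_{\tilde{\mathrm U}}$ is $-1/\sd$. We do not obtain $\kappa$ and $B$ in closed form, and we do not claim that the remainder in \eqref{eq:main} is uniform as $\sd\to0$.

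The converse uses duality \cite{lm}, as do \cite{lapidoth,kkse}. The one- and two-symbol problems are infinite-mass versions of Smith's optimality conditions \cite{smith}. Such equilibria have recently been used to expand the capacity of the memoryless peak-limited Gaussian and Poisson channels \cite{halfline,poisson}. For the Gaussian case, Li \cite[Prop.~7]{li} tests the optimality conditions against a localized weight, a device that also underlies our Lemma~\ref{lem:eq}. Ordering the corrections by cluster size follows the virial expansion of statistical mechanics \cite{ruelle}, and conditioning a phase on both neighbors parallels the erasure entropy of \cite{vw}. The main new step is to assemble overlapping two-symbol solutions into matching bounds for a channel with memory.

\subsection*{Organization of the Paper}
Section~\ref{sec:model} describes the channel. Section~\ref{sec:mi} decomposes the mutual information and defines $\kappa$ and $B$. The upper and lower bounds are derived in Sections~\ref{sec:up} and~\ref{sec:low}. In Section~\ref{sec:res}, they are combined into Theorem~\ref{thm} and compared with earlier results.

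\subsection*{Notation}
Logarithms are natural. We write $f\lesssim g$ if $f\le Kg$, and $f\asymp g$ if also $g\lesssim f$. The constant $K$ may change from line to line. It may depend on the law of the increments and on fixed exponents and orders of differentiation, but not on the SNR or the block length. We set $\jb{x}=(1+|x|^2)^{1/2}$, and $\rho(x)=\prod_{i=1}^d\jb{x_i}^{-1}$ for $x\in\Cx^d$. An exponent $\gamma\in(0,1/10)$ is fixed throughout, $\omega=\rho^{1-\gamma}$, and $\omega_k$ is $\omega$ evaluated at the $k$th coordinate alone. For positive functions, $\D(f\|g)=\int(f\log(f/g)-f+g)$.

Convolution with the standard Gaussian density $\varphi$ on $\Cx^d=\mathbb R^{2d}$ is denoted by $T$, so that $\int f\,T\mu=\int Tf\,d\mu$. A positive function $\vartheta$ is \emph{tempered} if $\vartheta(x)\lesssim e^{K|x-y|}\vartheta(y)$. A positive measure $\mu$ is \emph{regular} if $T\mu\asymp\rho$. For such $\vartheta$ and $\mu$,
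\begin{equation}\label{eq:temp}
T\vartheta\asymp\vartheta,\qquad T(\vartheta\mu)\asymp\vartheta\rho,\qquad \int\vartheta\,d\mu\asymp\int\vartheta\rho,\qquad|\nabla^iT\mu|\lesssim\rho .
\end{equation}
Indeed, $\mu$ gives mass $O(\rho(x))$ to the unit ball at $x$. Summing over balls gives the upper bounds, also when $\varphi$ is multiplied by a polynomial. The lower bounds then follow from the Cauchy--Schwarz inequality.

\section{System Model}\label{sec:model}
\subsection{The channel}
We consider
\begin{equation}\label{eq:ch}
y_k=x_ke^{j\phi_k}+w_k,\qquad \phi_k=\phi_{k-1}+\Delta_k \pmod{2\pi},
\end{equation}
where $\phi_0$ is uniform, the $w_k$ are iid $\mathcal{CN}(0,2)$, and the $\Delta_k$ are iid. These variables are independent of each other and of the input. We assume that $\Delta_k$ modulo $2\pi$ has a strictly positive $C^\infty$ density $p$ on the circle, and set
\[
h_\Delta=-\int p\log p,\qquad J_\Delta=\int (p')^2/p,\qquad \alpha=\tfrac14-J_\Delta,\qquad\chi=\tfrac12\log(2\pi/e)-h_\Delta .
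\]
The Wiener channel, $\Delta_k\sim\mathcal N(0,\sd^2)$ with $\sd>0$, satisfies this assumption. So does the noncoherent channel, for which $p$ is uniform.

\subsection{Amplitude and phase input-output relations}
With $x_k=R_ke^{j\Theta_k}$ and $y_k=r_ke^{j\theta_k}$, we have
\[
r_k=|R_k+w_k'|,\qquad\theta_k=\Theta_k+\phi_k+N_k,\qquad N_k=\arg(R_k+w'_k)\in(-\pi,\pi],
\]
where the $w_k'$ are iid $\mathcal{CN}(0,2)$ and independent of the input and the phase noise. Given $R_k$ and $r_k$, the angle $N_k$ has the von Mises density, proportional to $e^{u_k\cos N_k}$, with concentration $u_k=R_kr_k$. Its second moment is $O(1/(1+u_k))$.

\subsection{Definition of Capacity}
For $\bx=\{x_k\}_{k=1}^n$ and $\by=\{y_k\}_{k=1}^n$,
\[
C(\SNR)=\lim_{n\to\infty}\frac1n\sup I(\bx;\by),
\]
where the supremum is over inputs with $\E\|\bx\|^2\le 2n\,\SNR$. Equivalently, $\E\|\by\|^2\le nS$ with $S=2(1+\SNR)$. The limit exists by superadditivity, and it is concave and nondecreasing in $S$. The supremum of the information rate over iid inputs is denoted by $C_{\rm iid}(\SNR)$.

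\section{Mutual Information}\label{sec:mi}
\subsection{Decomposition into clusters}
For a deterministic input $\bx\in\Cx^n$, let
\[
F_n(\bx)=h(\phi_1,\dots,\phi_n\,|\,\phi_0,\phi_{n+1},\by)-n\log\big(2\pi\sqrt{2\pi e}\big).
\]
This function is continuous and depends only on the amplitudes. Define $A=F_1$ and $b(x_1,x_2)=F_2(x_1,x_2)-A(x_1)-A(x_2)$.

\begin{lem}\label{lem:mi}
Uniformly in $n$ and over inputs of finite power,
\begin{equation}\label{eq:mi}
I(\bx;\by)=n\chi+h(\by)+\E F_n(\bx)+O(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:cluster}
F_n(\bx)=\sum_{k=1}^nA(x_k)+\sum_{k=1}^{n-1}b(x_k,x_{k+1})+\sum_{k=1}^{n-2}c_k(\bx),
\end{equation}
where $0\le b\lesssim\rho^2$ and $0\le c_k\lesssim\rho(x_k,x_{k+1},x_{k+2})^2$. Unless $p$ is uniform, $b>0$ everywhere. Finally, for some constant $\alpha'$,
\begin{equation}\label{eq:A}
A(x)=-\log(2\pi|x|)+\alpha|x|^{-2}+\alpha'|x|^{-4}+O(|x|^{-6}),\qquad|x|\to\infty .
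\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:mi}.\end{proof}

\subsection{The one- and two-symbol problems}
Let $d\in\{1,2\}$, and let $F$ be continuous on $\Cx^d$ with $F-\log\rho$ bounded. We call a regular measure $\mu$ an \emph{equilibrium} for $F$ if
\begin{equation}\label{eq:kkt}
T\log T\mu\ge F,\qquad\text{with equality on the support of }\mu .
\end{equation}
These are the optimality conditions for maximizing $h(x+w)+\E F(x)$, with the normalization of the input law removed. We need no information about the support of $\mu$. The next lemma, in which $|g|_m=\sum_{i=0}^m|\nabla^ig|$, lets us work with output densities instead.

\begin{lem}\label{lem:taylor}
Let $\nu$ be a regular measure or a difference of two regular measures, and let $m,\ell\ge1$. Suppose that $|\nabla^i\eta|\lesssim\ell^{-i}\vartheta$ for $1\le i\le m$, with $\vartheta$ tempered. Then, uniformly in $\ell$,
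\[
|T(\eta\nu)-\eta\,T\nu|\lesssim\vartheta\,\big(\ell^{-1}|T\nu|_m+\ell^{-m}\rho\big).
\]
\end{lem}
\begin{proof}
In $\int\eta(x)\varphi(x-y)\nu(dx)$, expand $\eta$ about $y$ with a remainder of order $m$. A monomial of degree $i$ in $x-y$ times $\varphi(x-y)$ is a linear combination of derivatives of $\varphi$ of order at most $i$. Hence the terms of degree $1\le i<m$ are $O(\vartheta\ell^{-i}|T\nu|_m)$. The remainder is $O(\vartheta\ell^{-m}\rho)$ by \eqref{eq:temp}.
\end{proof}

\begin{lem}\label{lem:eq}
Every such $F$ has exactly one equilibrium. If $\mu,\mu'$ are the equilibria for $F,F'$, and $|F-F'|\lesssim\rho^{2c}$ with $c>0$, then $|T\mu-T\mu'|_m\lesssim\rho^{1+c-\gamma}$ for every $m$.
\end{lem}
\begin{proof}See Appendix~\ref{app:eq}.\end{proof}

Let $\mu_1$ and $\mu_2$ be the equilibria for $F_1$ and $F_2$. By uniqueness, they are invariant under rotation of each coordinate. Define
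\[
q=T\mu_1,\qquad Q=q\otimes q,\qquad q_2=T\mu_2,\qquad v=\log(q_2/Q),\qquad s=T\log q-A\ge0,
\]
and write $s_k=s(x_k)$. By \eqref{eq:kkt}, $s$ vanishes on the support of $\mu_1$, and
\begin{equation}\label{eq:kkt2}
Tv\ge b-s_1-s_2,\qquad\text{with equality on the support of }\mu_2 .
\end{equation}
In particular, $Tv\ge b\ge0$ on the support of $\mm$. The constants of this paper are
\begin{equation}\label{eq:const}
\kappa=\int_{\Cx}\Big(q(y)-\frac1{2\pi|y|}\Big)dy,\qquad
B=\int(b-s_1-s_2)\,d\mu_2-\D(q_2\|Q),\qquad B_0=\int b\,d\mm .
\end{equation}
The power constraint enters through a small multiplier $\lambda>0$. We set
\[
\eps=\sqrt\lambda,\qquad Z=\int q(y)e^{-\lambda|y|^2}dy,\qquad q_\lambda(y)=q(y)e^{-\lambda|y|^2}/Z .
\]

\begin{lem}\label{lem:const}
The integrals in \eqref{eq:const} converge absolutely. For every $m$,
\begin{gather}
|\nabla q|\lesssim\rho^2,\qquad |v|\lesssim\omega,\qquad|q_2-Q|_m\lesssim\omega\rho,\label{eq:decay}\\
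Z=\frac{\sqrt\pi}{2\eps}+\kappa-\alpha\sqrt\pi\,\eps+O(\eps^{2-\gamma}),\label{eq:Z}\\
B=\int Tv\,d\mm+\D(Q\|q_2).\label{eq:Bdual}
\end{gather}
Unless $p$ is uniform, $B>B_0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

\section{Capacity Upper Bound}\label{sec:up}
In this section, we construct an auxiliary output density with memory. We would like to apply \eqref{eq:kkt2} to every pair of adjacent symbols, but each $s_k$ belongs to two pairs and is available only once. We therefore give most of it to the pair whose other symbol is weaker. For $2\le k\le n-2$, let
\[
a_k=\frac{\omega_{k+1}}{\omega_{k-1}+\omega_{k+1}}\cdot\frac{\omega_k}{\omega_k+\omega_{k+2}},\qquad t_k=\omega_k\omega_{k+1}(\omega_{k-1}+\omega_{k+2}).
\]
The second factor of $a_{k-1}$ and the first factor of $a_k$ add up to one, and $1/\omega$ is $1$-Lipschitz on $\Cx$. Hence
\begin{equation}\label{eq:share}
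a_{k-1}+a_k\le1,\qquad1-a_k\le\frac{\omega_{k-1}}{\omega_{k+1}}+\frac{\omega_{k+2}}{\omega_k},\qquad|\nabla a_k|\lesssim\omega_{k-1}+\omega_{k+2}.
\end{equation}
Let $v_k$ and $b_k$ denote $v$ and $b$ evaluated at the coordinates $k,k+1$. For a constant $K_1$, define
\[
U(\by)=\sum_{k=1}^n\log q(y_k)+\sum_{k=2}^{n-2}(a_kv_k+K_1t_k)(\by).
\]
We have
\[
T(a_kv_k)\ge a_kTv_k-Kt_k\ge a_k(b_k-s_k-s_{k+1})-Kt_k .
\]
Here, the first inequality follows from the gradient bound in \eqref{eq:share}, from $|v|\lesssim\omega$, and from \eqref{eq:temp}; the second is \eqref{eq:kkt2}. By \eqref{eq:share} and Lemma~\ref{lem:mi}, $(1-a_k)b_k+c_k\lesssim t_k\asymp Tt_k$. Since $T\log q=A+s$, each $s_k$ appears in the resulting lower bound on $TU$ with a nonnegative coefficient. Thus, for $K_1$ large enough, $TU\ge F_n-O(1)$, where $O(1)$ accounts for $b_1$, $b_{n-1}$, and $c_1$.

Because $U$ depends only on amplitudes, $\E[U(\by)|\bx]=TU(\bx)$ for every input. We bound $h(\by)$ in \eqref{eq:mi} by the cross entropy with the density proportional to $e^{U-\lambda\|\by\|^2}$, and obtain
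\begin{equation}\label{eq:dual}
I(\bx;\by)\le n(\chi+\lambda S+\log Z)+\log\E_\lambda\prod_{k=2}^{n-2}(1+g_k)+O(1).
\end{equation}
In \eqref{eq:dual}, $g_k=e^{a_kv_k+K_1t_k}-1$, and under $\E_\lambda$ the $y_k$ are iid with density $q_\lambda$.

We next evaluate the product. Let $\tau=\eps^{1-\gamma}$, so that $\E_\lambda\omega_k\lesssim\tau$. The function $g_k$ depends on $y_{k-1},\dots,y_{k+2}$, and satisfies $|g_k|\lesssim\omega_k\omega_{k+1}$ and $1+g_k\asymp1$. Its mean $\bar g$ is therefore $O(\tau^2)$. Let $\Pi_i=\prod_{k=2}^i(1+g_k)$, with empty products equal to one, and let $\mathcal Z_i=\E_\lambda\Pi_i$. Then $\Pi_{i-4}$ is independent of $g_i$. Moreover,
\[
|\Pi_{i-1}-\Pi_{i-4}|\lesssim\Pi_{i-6}\,(\omega_{i-3}+\omega_{i-2}+\omega_{i-1}),
\]
and $\Pi_{i-6}$ depends only on $y_1,\dots,y_{i-4}$. Consequently,
\[
\mathcal Z_i-\mathcal Z_{i-1}=\E_\lambda[\Pi_{i-1}g_i]=\mathcal Z_{i-4}\,\bar g+O(\tau^3\mathcal Z_{i-6}).
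\]
Consecutive $\mathcal Z_i$ are comparable, so this gives $\mathcal Z_i/\mathcal Z_{i-1}=1+O(\tau^2)$. Substituting this back yields
\begin{equation}\label{eq:ratio}
\mathcal Z_i/\mathcal Z_{i-1}=1+\bar g+O(\tau^3).
\end{equation}

It remains to bound $\bar g$. Since $e^{av}-1-av\le e^v-1-v$ for $a\in[0,1]$, and $q_\lambda\le q/Z$,
\begin{equation}\label{eq:gbar}
\bar g\le\E_\lambda[a_kv_k]+Z^{-2}\D(Q\|q_2)+O(\tau^3).
\end{equation}
Fix $y_{k-1}$ and $y_{k+2}$, and let $T$ act on the coordinates $k,k+1$ only. Put $G=e^{-\lambda(|y_k|^2+|y_{k+1}|^2)}$ and $\tilde G=e^{-\eps(|y_k|+|y_{k+1}|)}$. Then $\tilde G$ is tempered, and $|\nabla(a_kG)|\lesssim(\omega_{k-1}+\omega_{k+2}+\eps)\tilde G$. Hence
\[
\int a_kG\,v\,Q=\int T(a_kGv)\,d\mm\le\int a_kG\,Tv\,d\mm+K(\omega_{k-1}+\omega_{k+2}+\eps)\int\tilde G\omega\,d\mm .
\]
The last integral is $O(\eps^{-2\gamma})$. In the one before it, the factor $a_kG\le1$ can be dropped, because $Tv\ge0$ on the support of $\mm$. Dividing by $Z^2$ and averaging over $y_{k-1},y_{k+2}$, we find from \eqref{eq:gbar} and \eqref{eq:Bdual} that $\bar g\le B/Z^2+O(\tau^3)$. Together with \eqref{eq:dual} and \eqref{eq:ratio}, this proves the following proposition.

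\begin{prop}\label{prop:up}
For all sufficiently small $\lambda>0$ and all SNR values,
\[
C(\SNR)\le\chi+\lambda S+\log Z+B/Z^2+K\eps^{3-3\gamma}.
\]
\end{prop}

\section{Input Distributions and the Capacity Lower Bound}\label{sec:low}
As in \cite{kkse}, we use an input that consists of independent blocks. Within each block, one adjacent pair follows $\mu_2$ and the other symbols follow $\mu_1$. The pair is selected by smooth weights that favor weak symbols. In this section,
\[
M=\lceil1/\eps\rceil,\qquad\ell=\eps^{-\gamma},\qquad m=\lceil2/\gamma\rceil,
\]
where $M$ is the block length. Note that $\ell^{-m}\le\eps^2$.

\subsection{The one-symbol distribution}
Let $\zeta=\zeta_0+\zeta_1\le1$, where $\zeta_0(x)=(1-\lambda^2)e^{-\lambda|x|^2}$ and $\zeta_1(x)=\lambda^2(1+\lambda|x|^2)^{-3}$. Then
\begin{equation}\label{eq:zeta}
|\nabla\zeta|\lesssim\lambda|x|\zeta,\qquad|\nabla^i\zeta|\lesssim(\eps\ell)^i\zeta .
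\end{equation}
For the second bound, note that $|\nabla^i\zeta_1|\lesssim\eps^i\zeta_1$ and $|\nabla^i\zeta_0|\lesssim\eps^i\jb{\eps x}^i\zeta_0$, and that $\jb{\eps x}^i\zeta_0\lesssim\zeta_1$ when $\eps|x|>\ell$. In particular, $\zeta$ is tempered. A Taylor expansion with a second-order remainder, \eqref{eq:decay}, and \eqref{eq:zeta} give
\[
T(\zeta\mu_1)=\zeta q+\nabla\zeta\cdot\nabla q+O(\eps^2\ell^2\zeta\rho)=\zeta q\,\big(1+O(\eps^2\ell^2)\big).
\]
Hence $Z_1=\int\zeta\,d\mu_1=Z(1+O(\eps^2\ell^2))$. The probability law $P_1=\zeta\mu_1/Z_1$ has the output density
\[
f_1=TP_1=q_\lambda e^{\xi_0+\xi_1},\qquad\xi_1=\log(\zeta/\zeta_0)\ge0,\qquad|\xi_0|\lesssim\eps^2\ell^2 .
\]
We have $\zeta\xi_1\le(2+\lambda|y|^2)\zeta_1$ and $\int f_1e^{-\xi_0}=\int q_\lambda\zeta/\zeta_0=1+O(\eps^4)$. Expanding $e^{-\xi_0}$, we conclude that
\begin{equation}\label{eq:xi}
\int f_1\xi_1\lesssim\eps^4,\qquad\Big|\int f_1\xi_0\Big|\lesssim\eps^4\ell^4 .
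\end{equation}

\subsection{The block distribution}
Let $\tilde\omega_k=\omega(x_k/\ell)$, so that $\omega_k\le\tilde\omega_k\le\ell\omega_k$. For $1\le k<M$, put
\[
e_k=\tilde\omega_k^2\tilde\omega_{k+1}^2,\qquad\tilde a_k=e_k\Big/\sum_{i=1}^{M-1}e_i,\qquad\eta_k=\tilde a_k\,\zeta(x_k)\zeta(x_{k+1}).
\]
Let $P^{(k)}$ be $P_1^{\otimes M}$ with the factors $k,k+1$ replaced by $\zeta^{\otimes2}\mu_2/Z_1^2$. Let $\mathcal M=\sum_k\tilde a_kP^{(k)}$, and denote its total mass by $W$. The block distribution is $\mathcal M/W$. It is invariant under rotation of each coordinate, so its output density in \eqref{eq:ch} is $f=T\mathcal M/W$.

Fix $k$ and all coordinates other than $k,k+1$, and regard $\eta=\eta_k\le1$ as a function on $\Cx^2$. The bound $|\nabla^ig|\lesssim\ell^{-i}g$ holds for $g=e_1,\dots,e_{M-1}$. It therefore holds for their sums and for quotients of sums, and so for $\tilde a_k$ and $1-\tilde a_k$, uniformly in $M$. Hence $|\nabla^i\tilde a_k|\lesssim\ell^{-i}\tilde a_k(1-\tilde a_k)$ for $i\ge1$. With \eqref{eq:zeta}, this gives
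\[
|\nabla^i\eta|\lesssim\ell^{-i}\beta\eta\quad(i\ge1),\qquad\beta=1-\tilde a_k+\eps\ell^2\le2,
\]
where $\beta$ and $\eta$ are tempered. For $\nu=\mu_2-\mm$, Lemma~\ref{lem:taylor} and \eqref{eq:decay} yield
\begin{equation}\label{eq:loc}
|T(\eta\nu)-\eta(e^v-1)Q|\lesssim\beta\eta\rho\,(\omega+\eps^2),\qquad|T(\eta\mm)-\eta Q|\lesssim\beta\eta\rho .
\end{equation}
By \eqref{eq:temp}, both $T(\eta\mu_2)$ and $T(\eta\mm)$ are comparable to $\eta\rho$. Thus $\hat v=\log[T(\eta\mu_2)/T(\eta\mm)]$ is uniformly bounded. From \eqref{eq:loc} and the identity
\[
e^{\hat v}-e^v=\frac{T(\eta\nu)-(e^v-1)T(\eta\mm)}{T(\eta\mm)},
\]
we get $|\hat v-v|\lesssim\beta(\omega+\eps^2)$. The function $\Phi(t)=te^t-e^t+1\ge0$ has derivative $te^t$, so $\Phi(\hat v)\le\Phi(v)+K\beta(\omega^2+\eps^4)$. We integrate this against $T(\eta\mm)$, which is at most $Q$ and also at most $K\zeta^{\otimes2}\rho$. The result is
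\[
\D\big(T(\eta\mu_2)\|T(\eta\mm)\big)\le\D(q_2\|Q)+K(\eps\ell^2+\mathcal R_k),\qquad\mathcal R_k=\int_{\Cx^2}(1-\tilde a_k)e_k\,\zeta^{\otimes2}\rho .
\]
Next, $1-\eta=(1-\zeta^{\otimes2})+\zeta^{\otimes2}(1-\tilde a_k)$ and $1-\zeta\lesssim\min\{1,\lambda\jb{x}^2\}$. Therefore $\int(1-\eta)b\,d\mu_2\lesssim\eps+\mathcal R_k$. Since $s\ge0$ and $\eta\le1$, we obtain
\begin{equation}\label{eq:Bk}
\mathcal B_k:=\int\eta_k(b-s_1-s_2)\,d\mu_2-\D\big(T(\eta_k\mu_2)\|T(\eta_k\mm)\big)\ge B-K(\eps\ell^2+\mathcal R_k).
\end{equation}

Let $\E'$ denote the average over the fixed coordinates, taken iid with law $P_1$. We have
\[
(1-\tilde a_k)e_k\le\sum_{i\ne k}\frac{e_ie_k}{e_i+e_k}\le\sum_{i\ne k}\tilde\omega_i\tilde\omega_{i+1}\tilde\omega_k\tilde\omega_{k+1}.
\]
The integral of $\tilde\omega_i$ against $P_1$ or $\zeta\rho/Z$ is $O(\eps\ell^2)$. At most two terms of the last sum involve three distinct coordinates, and the others involve four. Hence
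\begin{equation}\label{eq:Rk}
Z^{-2}\,\E'\mathcal R_k\lesssim(\eps\ell^2)^3+M(\eps\ell^2)^4\lesssim\eps^3\ell^8 .
\end{equation}

\subsection{The achievable rate}
With primes denoting the coordinates other than $k,k+1$,
\[
Wf(\by)=Z_1^{-2}\sum_k\E'\big[T(\eta_k\mu_2)(y_k,y_{k+1})\,\varphi(\by'-\bx')\big].
\]
Since $\sum_k\tilde a_k=1$, the same expression with $\mm$ in place of $\mu_2$ equals $f_1^{\otimes M}$. By \eqref{eq:loc}, $\int|T(\eta_k\nu)|\lesssim\ell^2$, so $\|Wf-f_1^{\otimes M}\|_1\lesssim M\ell^2/Z^2\lesssim\eps\ell^2$. Using also that $\hat v$ is bounded, we get
\begin{equation}\label{eq:close}
|W-1|\lesssim\eps\ell^2,\qquad\|f-f_1^{\otimes M}\|_1\lesssim\eps\ell^2,\qquad f\lesssim f_1^{\otimes M}.
\end{equation}
In particular, the input has finite power. The log-sum inequality gives
\begin{equation}\label{eq:logsum}
W\D(f\|f_1^{\otimes M})\le\D(Wf\|f_1^{\otimes M})\le Z_1^{-2}\sum_k\E'\,\D\big(T(\eta_k\mu_2)\|T(\eta_k\mm)\big).
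\end{equation}
From $f_1=q_\lambda e^{\xi_0+\xi_1}$ and $T\log q=A+s$, one block satisfies
\begin{multline*}
h(\by)+\E\Big[\sum_kA(x_k)+\sum_kb_k\Big]-\lambda\E\|\by\|^2\\
=M\log Z-\sum_k\E(\xi_0+\xi_1)(y_k)+\Big\{\E\Big[\sum_kb_k-\sum_ks_k\Big]-\D(f\|f_1^{\otimes M})\Big\}.
\end{multline*}
By \eqref{eq:xi} and \eqref{eq:close}, $|\E(\xi_0+\xi_1)(y_k)|\lesssim\eps^3\ell^4$. Under $P^{(k)}$, $s_i=0$ for $i\ne k,k+1$, and the terms $b_i\ge0$ with $i\ne k$ can be dropped. Hence, by \eqref{eq:logsum}, the expression in braces is at least $(WZ_1^2)^{-1}\sum_k\E'\mathcal B_k$. By \eqref{eq:Bk}--\eqref{eq:close}, this is at least $M(B/Z^2-K\eps^3\ell^8)$.

Finally, we concatenate iid blocks. Their outputs are independent, by rotation invariance. The remaining terms of \eqref{eq:cluster} are nonnegative, so \eqref{eq:mi} gives the following result.

\begin{prop}\label{prop:low}
For all sufficiently small $\lambda>0$,
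\[
\sup_{\SNR\ge0}\big\{C(\SNR)-\lambda S\big\}\ge\chi+\log Z+B/Z^2-K\eps^{3-8\gamma}.
\]
\end{prop}

\section{Asymptotic Results}\label{sec:res}
In this section, we first combine the two bounds, and then compare the outcome with \cite{lapidoth,kkse}.

\begin{theorem}\label{thm}
Fix a strictly positive $C^\infty$ increment density $p$, for example that of the Wiener channel with $\sd>0$. For every $\delta>0$, the expansion \eqref{eq:main} holds as $\SNR\to\infty$, with $\kappa$ and $B$ given by \eqref{eq:const}. Moreover,
\begin{equation}\label{eq:gain}
C(\SNR)-C_{\rm iid}(\SNR)=\frac{B-B_0+o(1)}{\pi\,\SNR},
\end{equation}
and $B>B_0$ unless $p$ is uniform.
\end{theorem}
\begin{proof}
Put $z=2\eps/\sqrt\pi$ and $z_0=(\pi(1+\SNR))^{-1/2}$. By \eqref{eq:Z}, $\lambda S+\log Z+B/Z^2=\Psi_B(z)+O(z^{3-\gamma})$, where
\[
\Psi_B(z)=\frac{z^2}{2z_0^2}-\log z+\kappa z+\Big(B-\frac{\pi\alpha+\kappa^2}2\Big)z^2 .
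\]
At high SNR, $\Psi_B$ is convex on $(0,\infty)$. Its minimizer is $z_0-\kappa z_0^2/2+O(z_0^3)$, and
\begin{equation}\label{eq:min}
\min\Psi_B=\frac12-\log z_0+\kappa z_0+\Big(B-\frac{\pi\alpha}2-\frac{3\kappa^2}4\Big)z_0^2+O(z_0^3).
\end{equation}
Proposition~\ref{prop:up}, applied at the minimizer, gives $C\le\chi+\min\Psi_B+O(z_0^{3-3\gamma})$.

For the other direction, let $\lambda$ be a supergradient of $C$, as a function of $S$, at the given SNR. It is positive because $C$ is unbounded, by Proposition~\ref{prop:low}. Concavity and the AWGN bound give $\lambda\le C/(S-2)\lesssim(\log S)/S$. For this $\lambda$, the supremum in Proposition~\ref{prop:low} is attained at the given SNR. Thus $C\ge\chi+\min\Psi_B-O(z_0^{3-9\gamma})$. Since $\gamma$ is arbitrarily small, expanding \eqref{eq:min} in powers of $\SNR^{-1/2}$ proves \eqref{eq:main}.

In Appendix~\ref{app:iid}, we show that $C_{\rm iid}=\chi+\min\Psi_{B_0}+o(z_0^2)$. With \eqref{eq:min}, this gives \eqref{eq:gain}. The strict inequality is part of Lemma~\ref{lem:const}.
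\end{proof}

For good oscillators, the third term can be made explicit.

\begin{prop}\label{prop:small}
For the Wiener channel, $\kappa=-\sqrt2/\sd+O(\sd^{-1/3})$ as $\sd\to0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:small}.\end{proof}

Hence, for every sufficiently small fixed $\sd$, the $o(1)$ term in \eqref{eq:lap} is eventually negative and of exact order $\SNR^{-1/2}$. In our normalization, the expression of \cite[Prop.~2]{kkse} is
\begin{align*}
C_{\tilde{\mathrm U}}&=\min_{\lambda>0}\Big\{\lambda S+\log\int_0^\infty\frac{re^{-\lambda r^2}dr}{(r^2+\sd^{-2})^{1/2}}\Big\}-\log(e\sd)\\
&=\frac12\log\frac{\SNR}2+\log2\pi-\frac12\log(2\pi e\sd^2)-\frac{1}{\sd\sqrt{\pi\SNR}}+O(\SNR^{-1}),
\end{align*}
where we used that the integral is $\sqrt\pi/(2\eps)-1/\sd+O(\eps)$. This differs from \eqref{eq:main} in two ways. First, it contains the entropy of the unwrapped increment, which exceeds $h_\Delta$. The difference is exponentially small in $1/\sd^2$, but it must be added for $C_{\tilde{\mathrm U}}+o(1)$ to be an upper bound. Second, for small $\sd$, the true third term is larger in magnitude by a factor close to $\sqrt2$. This factor reflects the variance $\sd^2/2$ of a phase given both of its neighbors.

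\section{Conclusion}
For a fixed innovation variance, we determined the capacity of the symbol-spaced Wiener phase-noise channel up to $O(\SNR^{-3/2+\delta})$. The term of order $\SNR^{-1/2}$ is due to isolated weak symbols, and iid inputs attain it. The term of order $\SNR^{-1}$ also involves adjacent weak symbols, and only inputs with memory attain it.

\appendices
\section{Proof of Lemma~\ref{lem:mi}}\label{app:mi}
\subsection{The decomposition}
We have $h(\by|\bx)=n\log2\pi e+I(\phi_0^{n+1};\by|\bx)$. Moreover,
\[
0\le I(\phi_0,\phi_{n+1};\by|\bx)\le I(\phi_0,\phi_{n+1};\phi_1^n)\le2(\log2\pi-h_\Delta),
\]
and $h(\phi_1^n|\phi_0,\phi_{n+1})=nh_\Delta+O(1)$. This proves \eqref{eq:mi}.

Now fix $\bx$, with $\Theta_k=0$ without loss of generality. Given $\by$, the phases form a Markov chain. By the chain rule, $b=I(\phi_1;\phi_2|\phi_0,\phi_3,y_1,y_2)$, and the entropy in $F_n$ equals $\sum_kh(\phi_k|\phi_{k-1},\phi_{n+1},\by)$. For $k\le n-2$, the $k$th term is
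\[
h(\phi_k|\phi_{k-1},\phi_{k+1},y_k)+b(x_k,x_{k+1})+c_k,\qquad c_k=I(\phi_k;\phi_{k+2}|\phi_{k-1},\phi_{n+1},\by).
\]
For $k=n-1$ the last summand is absent, and for $k=n$ the last two are. This is \eqref{eq:cluster}.

\subsection{Bounds on $b$ and $c_k$}
In both mutual informations, the two phases $(\phi_k,\phi_i)$ have a conditional density proportional to
\[
g(\phi_k)e^{u_k\cos(\phi_k-\theta_k)}\;\Gamma(\phi_k,\phi_i)\;\tilde g(\phi_i)e^{u_i\cos(\phi_i-\theta_i)} .
\]
Here $g$ and $\tilde g$ are averages of values of $p$, so $g,\tilde g\asymp1$. For $b$, $\Gamma(\phi,\phi')=p(\phi'-\phi)$. For $c_k$, $\Gamma$ is the mean of $p(\psi-\phi)p(\phi'-\psi)$ over a von Mises angle $\psi$ with center $\theta_{k+1}$ and concentration $u_{k+1}$.

Let $\Lambda=\sup|\partial_\phi\partial_{\phi'}\log\Gamma|$. In the first case, $\Lambda\lesssim1$. In the second, $\Gamma\asymp1$ is within $O((1+u_{k+1})^{-1/2})$ of a product function in $C^2$, so $\Lambda^2\lesssim1/(1+u_{k+1})$.

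Write $\log\Gamma$ as a sum of two bounded functions of one variable and its mixed second difference $\Xi$ about $(\theta_k,\theta_i)$. Then $|\Xi|\le\Lambda|\phi_k-\theta_k||\phi_i-\theta_i|$, with distances taken on the circle. The conditional law is proportional to $e^{\Xi}$ times a product of two laws that are comparable to von Mises laws. Its mutual information is at most its relative entropy from this product. Since $\Xi$ is bounded, the latter is at most
\[
K\,\E\,\Xi^2\lesssim\frac{\Lambda^2}{(1+u_k)(1+u_i)} .
\]
The $u_k$ are independent given $\bx$, and $\E(1+u_k)^{-1}\lesssim\jb{x_k}^{-2}$. This gives both bounds. If $b$ vanishes at some point, then $p(\phi'-\phi)$ is a product function. In that case $(\log p)''=0$, and $p$ is uniform.

\subsection{Expansion of $A$}
Let $N$ be an independent von Mises angle with concentration $u$, and define
\begin{equation}\label{eq:H}
H(u)=h(\phi_1|\phi_1+N,\phi_0,\phi_2)=h(N)-\big[h(\phi_1+N|\phi_0,\phi_2)-h(\phi_1|\phi_0,\phi_2)\big].
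\end{equation}
Then $A(x)=\E H(R|R+w|)-\log(2\pi\sqrt{2\pi e})$, with $R=|x|$. By Laplace's method, the following quantities have asymptotic series in $1/u$:
\[
h(N)-\tfrac12\log\tfrac{2\pi e}u=\tfrac1{4u}+\cdots,\qquad\E N^2=\tfrac1u+\cdots,\qquad\E N^4=\tfrac3{u^2}+\cdots,\qquad\E N^6=O(u^{-3}).
\]
The density $g$ of $\phi_1$ given $(\phi_0,\phi_2)$ is proportional to $p(\phi_1-\phi_0)p(\phi_2-\phi_1)$. It is smooth and bounded below, uniformly in $(\phi_0,\phi_2)$, and its mean Fisher information is $2J_\Delta$. The conditional density of $\phi_1+N$ is $g+g''\E N^2/2+g^{(4)}\E N^4/24+O(u^{-3})$. Expanding its entropy and using $-\int g''\log g=\int(g')^2/g$, we obtain, for some constant $c$,
\[
H(u)=\tfrac12\log(2\pi e/u)+\alpha u^{-1}+cu^{-2}+O(u^{-3}).
\]
Also, $H$ is bounded on bounded sets, so the event $|w|>R/2$ contributes $O(R^{-6})$ to $A$. On its complement we expand in $w$. The Gaussian means of the Taylor terms are multiples of iterated Laplacians. In the plane, $\log|x|$ is harmonic and $|x|^{-i}$ has Laplacian $i^2|x|^{-i-2}$. This gives \eqref{eq:A}.

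\section{Proof of Lemma~\ref{lem:eq}}\label{app:eq}
\subsection{Existence}
The functional $h(TP)+\int F\,dP$ is weakly continuous on the probability laws supported in the closed ball of radius $L$. Multiply a maximizer by the exponential of the maximum to obtain $\mu^L$, and let $q^L=T\mu^L$. Differentiating toward a point mass, as in \cite{smith}, shows that \eqref{eq:kkt} holds for $\mu^L$ on the ball.

The function $\log q^L(y)+|y|^2/2$ is convex, so Jensen's inequality gives $\log q^L\le T\log q^L+d$. Hence $q^L\lesssim\rho$ on the support of $\mu^L$. It follows that $\mu^L$ gives mass $O(\rho(x))$ to the unit ball at any $x$, and that $q^L\lesssim\rho$ everywhere. On the ball of radius $L$,
\[
\rho\lesssim e^F\le Tq^L\lesssim(q^L)^{1/4}\rho^{3/4}.
\]
Here, the second step is Jensen's inequality, and the third is H\"older's inequality for the kernel $e^{-|z|^2/4}=(e^{-|z|^2/2})^{1/4}(e^{-|z|^2/6})^{3/4}$. Thus $q^L\asymp\rho$ on that ball. In particular, some fixed ball has $\mu^L$-mass bounded below, so $|\log q^L(y)|\lesssim\jb{y}^2$ everywhere. All these bounds are uniform in $L$.

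Along a subsequence, $\mu^L$ converges vaguely to a measure $\mu$. By dominated convergence, $q^L\to T\mu$ and $T\log q^L\to T\log T\mu$ locally uniformly. Every support point of $\mu$ is a limit of support points of $\mu^L$. Therefore $\mu$ is an equilibrium.

\subsection{Stability and uniqueness}
Let $\mu,\mu'$ be any equilibria for $F,F'$. Put $\nu=\mu-\mu'$, $g=T\nu$, and $V=\log(T\mu/T\mu')$. Then $V$ has the sign of $g$, and $|V|\asymp|g|/\rho$. Fix $y_0$ and $\ell\ge1$, and let $\eta(x)=\exp(-\jb{(x-y_0)/\ell})$. By \eqref{eq:kkt}, $TV\le F-F'$ on the support of $\mu$, and $TV\ge F-F'$ on that of $\mu'$. Hence
\[
\int V\,T(\eta\nu)=\int\eta\,TV\,d\nu\le\int\eta(F-F')\,d\nu\lesssim\int\eta\rho^{1+2c}.
\]
Let $\mathcal E=\int\eta g^2/\rho\asymp\int V\eta g$, which is finite. Lemma~\ref{lem:taylor}, with $\vartheta=\eta$, gives
\begin{equation}\label{eq:energy}
\mathcal E\lesssim\int\eta\rho^{1+2c}+\int\eta\frac{|g|}\rho\big(\ell^{-1}|g|_m+\ell^{-m}\rho\big).
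\end{equation}
On a unit cube $\Omega\subset\mathbb R^{2d}$, Sobolev embedding and interpolation \cite{adams} give $\|g\|_{C^m}\lesssim\|g\|_{L^2}^{1-\theta}\|g\|_{C^{m'}}^{\theta}$ for $\theta=(m+2d)/m'<1$. Choose $m'$ so that $(1-\theta)/\theta\ge2m$. All derivatives of $g$ are $O(\rho)$, so Young's inequality yields
\begin{equation}\label{eq:interp}
|g|_m\lesssim\ell^{1/2}\|g\|_{L^2(\Omega)}+\ell^{-m}\rho\qquad\text{on }\Omega .
\end{equation}
Summing over cubes, the last integral in \eqref{eq:energy} is $O(\ell^{-1/2}\mathcal E+\ell^{-m}\int\eta\rho)$. For $\ell\ge\ell_0(m)$, the first of these terms can be absorbed on the left. Since $\rho(x)\lesssim\jb{x-y_0}^d\rho(y_0)$, we obtain
\[
\mathcal E\lesssim\ell^{K_0}\rho(y_0)\big(\rho(y_0)^{2c}+\ell^{-m}\big),\qquad K_0=d(3+2c).
\]
On the cube centered at $y_0$, $\|g\|^2_{L^2}\lesssim\rho(y_0)\mathcal E$. A second use of \eqref{eq:interp} gives
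\[
|g|_m(y_0)\lesssim\ell^{(K_0+1)/2}\rho(y_0)\big(\rho(y_0)^c+\ell^{-m/2}\big).
\]
Take $\ell=\ell_0\rho(y_0)^{-2\gamma/(K_0+1)}$. This proves the stated bound for all large $m$, and hence for all $m$. If $F=F'$, the term $\rho(y_0)^c$ is absent. Taking $m>K_0+1$ and $\ell\to\infty$ then gives $T\mu=T\mu'$, and Fourier transformation gives $\mu=\mu'$.

\section{Proof of Lemma~\ref{lem:const}}\label{app:const}
Let $\mu_0$ have a smooth positive density that equals $(2\pi R)^{-1}(1+\beta_1R^{-2}+\beta_2R^{-4})$ for large $R=|x|$. The Taylor expansion used at the end of Appendix~\ref{app:mi} gives
\[
T\log T\mu_0=-\log(2\pi R)+(\beta_1+\tfrac12)R^{-2}+(\beta_2+c(\beta_1))R^{-4}+O(R^{-6}),
\]
where $c(\beta_1)$ depends only on $\beta_1$. Choose $\beta_1,\beta_2$ to match \eqref{eq:A}. Then $2\pi R\,T\mu_0=1+\alpha R^{-2}+O(R^{-4})$ and $|\nabla T\mu_0|\lesssim\rho^2$. The measure $\mu_0$ is the equilibrium for $T\log T\mu_0=A+O(\rho^6)$. Lemma~\ref{lem:eq}, with $c=3$, therefore gives $|\nabla q|\lesssim\rho^2$ and
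\begin{equation}\label{eq:q}
2\pi rq(r)=1+\alpha r^{-2}+E(r),\qquad|E(r)|\lesssim\min\{r^{-2},r^{-3+\gamma}\}.
\end{equation}
Thus the integral defining $\kappa$ converges absolutely, and
\[
Z=\frac{\sqrt\pi}{2\eps}+\kappa+\int_0^\infty(e^{-\lambda r^2}-1)\big(\alpha r^{-2}+E(r)\big)dr .
\]
The two parts of the integral are $-\alpha\sqrt\pi\,\eps$ and $O(\eps^{2-\gamma})$, which proves \eqref{eq:Z}.

The measure $\mm$ is the equilibrium for $F_2-b$. Lemma~\ref{lem:eq}, with $c=1$, gives the rest of \eqref{eq:decay}. Since $\omega^2\rho$ is integrable, $B_0$, $\int b\,d\mu_2$, $\D(q_2\|Q)$, and $\D(Q\|q_2)$ are finite. Let $\eta=e^{-\jb{x}/L}$ on $\Cx^2$ and $\nu=\mu_2-\mm$. By \eqref{eq:kkt2} and Lemma~\ref{lem:taylor} with $m=1$,
\begin{align*}
\int\eta(s_1+s_2)\,d\mu_2+\int\eta\,Tv\,d\mm&=\int\eta b\,d\mu_2-\int v\,T(\eta\nu)\\
&=\int\eta b\,d\mu_2-\int\eta v(q_2-Q)+O(L^{2\gamma-1}).
\end{align*}
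Both integrands on the left are nonnegative. As $L\to\infty$, monotone convergence shows that their integrals without $\eta$ are finite. Since $\int v(q_2-Q)=\D(q_2\|Q)+\D(Q\|q_2)$, the limit is \eqref{eq:Bdual}.

Finally, \eqref{eq:Bdual} gives $B-B_0\ge\D(Q\|q_2)$. If $B=B_0$, then $v=0$, and $b\le Tv=0$ on the support of $\mm$. By Lemma~\ref{lem:mi}, $p$ is then uniform.

\section{Independent and Identically Distributed Inputs}\label{app:iid}
By Lemma~\ref{lem:mi}, \eqref{eq:xi}, and dominated convergence, the iid input $P_1$ achieves the rate $\chi+\lambda S_\lambda+\log Z+(B_0+o(1))/Z^2$, where $S_\lambda$ is its output power. This power is continuous in $\lambda$ and $S_\lambda\asymp1/\lambda$, so it takes every large value. Hence $C_{\rm iid}\ge\chi+\min\Psi_{B_0}-o(z_0^2)$.

For the converse, we may assume that the symbol law $P$ is rotation invariant, because independent uniform rotations do not decrease the mutual information, by concavity. Let $D=\D(TP\|q_\lambda)$ and $\varrho=\int\rho^2dP\le1$. By Lemma~\ref{lem:mi} and $s\ge0$, the rate is at most
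\[
\chi+\lambda S+\log Z+\mathcal G(P),\qquad\mathcal G(P)=-D+\int b\,dP^{\otimes2}+K\varrho^3 .
\]
It suffices to show that $\limsup Z^2\mathcal G(P)\le B_0$ along every sequence of pairs $(\lambda,P)$ with $\lambda\to0$ and $\mathcal G(P)\ge0$. Along such a sequence, $D\lesssim\varrho^2\le\varrho$. For tempered $\psi\le1$ and $t\ge1$, the variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
\int\psi\,dP\lesssim\int\psi\,TP\le\frac Dt+e^t\int\psi\,q_\lambda .
\end{equation}
Taking $\psi=\rho^2$ and $t$ a large constant, we get $\varrho\lesssim1/Z$, and then $D\lesssim Z^{-2}$. Thus $\D(Z\,TP\|Zq_\lambda)=ZD\to0$. Since $\D(f\|g)\ge\int(\sqrt f-\sqrt g)^2$, it follows that $Z\,TP\to q$ locally in $L^1$.

With $\psi=\min\{\rho^2,L^{-2}\}$ and $t=1$, \eqref{eq:dv} gives $Z\int_{|x|>L}\rho^2dP\lesssim ZD+1/L$. The measures $Z\rho^2P$ are therefore bounded and tight. Any weak limit point $\rho^2\mu$ satisfies $T\mu=q$, so $\mu=\mu_1$. Because $b/\rho^2$ is bounded and continuous, $Z^2\int b\,dP^{\otimes2}\to B_0$. Also $Z^2\varrho^3\to0$, which proves the claim. Choosing $\lambda$ to minimize $\Psi_{B_0}$ completes the converse.

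\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
In this appendix, $L=2/\sd^2$ is large and implied constants are absolute. Define
\[
g(x)=\frac1{2\pi\sqrt{|x|^2+L}},\qquad\psi(x)=\frac{L^{2/3}}{|x|^2+L}.
\]
We first show that
\begin{equation}\label{eq:Asmall}
A=\log g+O(\psi).
\end{equation}
In \eqref{eq:H}, $H(u)=h(N|\phi_1+N,\phi_0,\phi_2)$. Put $n_2=\E N^2$ and $\xi=(\Delta_1-\Delta_2)/2\sim\mathcal N(0,1/L)$. The conditioning variables are functions of $N+\xi$ and of $(\phi_0,\Delta_1+\Delta_2)$, and the latter pair is independent of $(N,\xi)$. Hence
\[
H(u)\ge h(N)-I(N;N+\xi)\ge h(N)-\tfrac12\log(1+Ln_2).
\]
Conversely, the statistic
\[
X=\tfrac12\big[\sin(N+\Delta_1)+\sin(N-\Delta_2)\big]=\sin(N+\xi)\cos\tfrac{\Delta_1+\Delta_2}2
\]
is a function of the conditioning variables. It satisfies $\E X^2\le n_2+1/L$ and, for $u\ge1$,
\[
\E[NX]=e^{-1/L}\,\E[N\sin N]=n_2\big(1+O(1/L+1/u)\big).
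\]
The best linear estimate of $N$ from $X$ thus has mean-square error at most $(u+L)^{-1}(1+O(1/u+L/u^2))$. The Gaussian maximum-entropy bound and the lower bound above give
\[
H(u)=\tfrac12\log\frac{2\pi e}{u+L}+O\Big(\frac{L^{2/3}}{u+L}\Big),\qquad u\ge\tfrac12L^{2/3}.
\]
For all $u$, $|H(u)|\lesssim\log(u+L)$. Now let $u=R|R+w|$ with $R^2\ge L^{2/3}$. Then $\E(u-R^2)=O(1)$, $\E(u-R^2)^2=O(R^2)$, and $\Pr(u<R^2/2)\le e^{-R^2/8}$. Averaging proves \eqref{eq:Asmall} in this range.

The function $A$ is nonincreasing in $R$, since a smaller amplitude gives a degraded observation. Wrapping a Gaussian changes its entropy by at most the entropy of the winding number, so
\[
H(0)=2h_\Delta-h(\phi_2|\phi_0)=\tfrac12\log(2\pi e/L)+O(1/L).
\]
Since $\log g$ varies by $O(L^{-1/3})$ on $R^2\le L^{2/3}$, \eqref{eq:Asmall} holds there as well.

The functions $g$ and $\psi$ are tempered uniformly in $L$. Second-order Taylor expansions show that $T\log g$, $\log Tg$, and $T\log Tg$ all equal $\log g+O(\psi)$. For $K$ large enough, $\tilde q=ge^{K\psi}$ therefore satisfies $T\log\tilde q\ge A$. From $t-1\ge\log t$ and \eqref{eq:kkt}, we obtain
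\begin{align*}
\int(\tilde q-q)&\ge\int q\log\frac{\tilde q}q=\int(T\log\tilde q-A)\,d\mu_1\ge0,\\
\int(q-Tg)&\ge\int Tg\,\log\frac q{Tg}\ge\int(A-T\log Tg)\,g\ge-K\int\psi g .
\end{align*}
For each fixed $L$, these integrals converge absolutely by \eqref{eq:q}. Hence $|\int(q-g)|\lesssim\int\psi g=L^{1/6}$. Since $\int(g-1/(2\pi|x|))=-\sqrt L$, we conclude that $\kappa=-\sqrt L+O(L^{1/6})$.

\end{document}
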